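# The Size of Decision Diagrams for Augmented Naive Bayes Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Chan and Darwiche showed that a naive Bayes classifier with $n$ attributes of $b$ values has an Ordered Decision Diagram (ODD) of size $O(b^{n/2})$, and asked for bounds on richer classifiers in terms of a network measure such as treewidth. In this paper, we identify the measure for every augmented naive Bayes structure. It is the largest $h$ for which two disjoint sets of $h$ attributes have no edge between them in the moral graph. We show that the worst-case ODD size is $b^{n-h}$, up to a polynomial factor when $h=\Omega(n)$ and a subexponential factor in general. The lower bound holds for every attribute order, and even when the order is chosen adaptively. It follows that the exponent $n/2$ survives with one attribute parent per attribute and fails with two. With $d$ attribute parents, the best possible saving over enumerating all instances is $b^{\Theta(n/d)}$.

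## 1 Introduction

A Bayesian network classifier labels an instance by comparing a posterior probability with a threshold. Once the classifier is represented as an Ordered Decision Diagram (ODD), many of its properties can be checked efficiently. The cost of this approach therefore depends on the size of the diagram.

Chan and Darwiche [2] proved that naive Bayes classifiers have ODDs of size $O(b^{n/2})$, the square root of the number of instances. In their Section 6, they turn to *augmented naive Bayes networks (ANBs)* [7], which allow edges between attributes. They observe that the bound persists if the attributes form conditionally independent groups of bounded size, and propose to bound the size in general by a measure such as treewidth. This raises two questions:

- Given an ANB structure, how large can the smallest ODD of a classifier with this structure be?
- Which structures retain the square-root saving, and how much saving is left for the others?

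Later work gives upper bounds for latent-tree classifiers [17] and general networks [18, 22], and small *approximate* ODDs for ANBs of bounded treewidth [3]. Less is known about lower bounds. For linear threshold functions, which correspond to naive Bayes classifiers, Hosaka et al. [8] proved a tight bound of $\Theta(2^{n/2})$ when the order is prescribed, and a lower bound of $2^{\Omega(\sqrt n)}$ when it can be chosen. Takenaga et al. [19] raised the latter to $2^{\Omega(n^{1-\epsilon})}$, and de Colnet [4] extended the $2^{\Omega(\sqrt n)}$ bound to circuits in decomposable negation normal form (DNNF). Width-based lower bounds for monotone formulas [1] apply graph by graph, as ours do, but lose at least a constant factor in the exponent. Here that factor is the whole question.

We answer both questions by determining the exponent for every structure. Section 2 defines ANB classifiers and the measure that governs their size. Section 3 gives the upper bound, a short extension of the argument in [2]. Section 4 gives our main result, the matching lower bound. Section 5 applies these bounds to common classes of networks, and Section 6 shows that the lower bound cannot be extended to DNNFs. Section 7 concludes. All proofs appear in Appendix A.

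## 2 Augmented Naive Bayes Classifiers

An ANB has a binary class variable $C$ and attributes $E_1,\ldots,E_n$, each with values $0,\ldots,b-1$. We treat $b\ge2$ as a constant and identify attributes with their indices. The variable $C$ is a parent of every attribute, and there are no hidden variables. The edges among attributes form a directed acyclic graph $\mathcal G$, the *structure*. From now on, "parent" means parent in $\mathcal G$. An attribute and its parents form a *family*.

Let $\mathbf u_i$ be the values of the parents of $E_i$ in an instance $\mathbf e$. The *score* of $\mathbf e$ is its posterior log-odds:

$$L(\mathbf e)=\log O(c)+\sum_{i=1}^n w_i(e_i,\mathbf u_i),\qquad w_i(e_i,\mathbf u_i)=\log\frac{Pr(e_i\mid \mathbf u_i,c)}{Pr(e_i\mid \mathbf u_i,\bar c)}.\tag{1}$$

Given a threshold $\rho$, the classifier has $F(\mathbf e)=1$ if $L(\mathbf e)\ge\rho$, and $F(\mathbf e)=0$ otherwise. Logarithms are natural unless a base is shown.

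### 2.1 Choosing the Weights of Evidence

Equation 1 expresses $F$ as a polynomial threshold function; see [20]. The weights of evidence $w_i$ are not arbitrary, since the conditional probability tables (CPTs) must be normalized. As noted in [2], they must take both signs unless they vanish. We need the following converse.

**Theorem 2.1** *Suppose that $|w_i(a,\mathbf u)|\le b$, $w_i(0,\mathbf u)\le-1/4$ and $w_i(b-1,\mathbf u)\ge1/4$ for all $i$, $a$ and $\mathbf u$. Then the $w_i$ are the weights of evidence of CPTs whose entries are bounded below by a positive constant depending only on $b$.*

### 2.2 Measuring the Structure

Two attributes are *neighbors* if they belong to a common family. This defines the moral graph of $\mathcal G$. Our measure is the size of its largest balanced bipartite hole, in the terminology of [13].

**Definition 2.1** *A hole is a pair $(A,B)$ of disjoint sets of attributes, with $|A|=|B|$, such that no member of $A$ has a neighbor in $B$. The hole size $h$ of $\mathcal G$ is the maximum of $|A|$ over all holes.*

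For example, a naive Bayes structure has $h=\lfloor n/2\rfloor$, and a fully connected structure has $h=0$. A structure made of three separate, fully connected groups of $n/3$ attributes has $h=n/3$, because no group can meet both $A$ and $B$.

## 3 Converting an ANB Classifier into an Ordered Decision Diagram

We use two kinds of diagrams, and measure their size by the number of nodes.

**Definition 3.1** *A decision diagram is a rooted directed acyclic graph with sinks labelled 0 and 1, in which every other node tests an attribute and has one outgoing edge per value. It is a Free Decision Diagram (FDD) if no path tests an attribute twice. It is an ODD if, in addition, all paths respect one attribute order.*

Given a hole $(A,B)$, we place $A$ first in the order and $B$ last. Once only attributes of $B$ remain, the values of $A$ affect the score only through an additive constant. They therefore act like a change in the prior log-odds, and by the argument of Theorem 2.2 in [2], such changes produce few distinct classifiers.

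**Theorem 3.1** *Every ANB classifier whose structure has hole size $h$ has an ODD with at most $(h+1)b^{n-h}+2$ nodes. Given a largest hole, this ODD can be built with $n^{O(1)}b^{n-h}$ arithmetic operations.*

For the three groups above, the size is $O(nb^{2n/3})$. The construction looks wasteful: it uses a single separator, and merges nothing in its first $n-h$ levels. We now show that it is essentially optimal for every structure.

## 4 A Matching Lower Bound

**Theorem 4.1** *For every $b$ there is a constant $\kappa>1$ with the following property. Let $\mathcal G$ be any structure with $n$ attributes and hole size $h$, and let $s$ be an integer with $\max\{h,1\}\le s\le n/2$. Then some network with structure $\mathcal G$ induces a classifier for which every FDD has at least*

$$b^{\,n-s}/n^{\gamma}\ \text{ nodes},\qquad\text{where }\gamma=\kappa^{n/s}.$$

*The prior is uniform, the threshold is $\rho=0$, and the CPT entries have $O(n)$ bits and are bounded below by a positive constant.*

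Let $\mathrm{size}(\mathcal G)$ be the maximum, over all classifiers with structure $\mathcal G$, of the size of the smallest ODD under any order. Theorems 3.1 and 4.1 determine this quantity.

**Theorem 4.2** *For every structure, $\log_b\mathrm{size}(\mathcal G)=n-h\pm O(n/\log n)$. If $h=\Omega(n)$, then $\mathrm{size}(\mathcal G)=b^{n-h}n^{\pm O(1)}$. Both statements also hold for FDDs.*

The network in Theorem 4.1 has random weights, with a weak interaction between every two neighbors. Consider the paths that reach one node of an FDD when slightly more than $s$ attributes remain unread. The proof rests on three observations.

First, a typical remaining classifier reveals the interactions between read and unread attributes. Hence, the attributes on which two merging paths differ have few unread neighbors.

Second, more than $h$ unread attributes lie outside these few neighbors. By the definition of $h$, the differences are then confined to at most $h$ attributes.

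Third, few instantiations of so small a set give almost the same score. If the paths can be completed to instances very close to the threshold, only such instantiations can merge.

The main difficulty is that the FDD chooses the unread attributes with knowledge of the weights, and separately on each path. The observations must therefore hold for all sets of unread attributes at once.

## 5 Applications

Theorem 4.2 turns questions about diagram size into questions about graphs. We begin with the square-root saving.

**Theorem 5.1** *The following hold as $n\to\infty$.*

1. *We have $\mathrm{size}(\mathcal G)=b^{n/2+o(n)}$ iff $h=n/2-o(n)$.*
2. *If the moral graph has bounded treewidth, then $\mathrm{size}(\mathcal G)=b^{n/2}n^{\pm O(1)}$.*
3. *If $\mathcal G$ consists of $y\ge2$ separate, fully connected groups of $x$ attributes, then $\mathrm{size}(\mathcal G)=b^{x\lceil y/2\rceil}n^{\pm O(1)}$.*

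Part 2 covers all tree augmented naive Bayes networks (TANs). Part 3 settles the grouped networks of [2] without restricting the group size. It also shows that treewidth does not determine the size. Two groups have treewidth about $n/2$ and need about $b^{n/2}$ nodes. Three groups have the smaller treewidth of about $n/3$, yet need about $b^{2n/3}$ nodes.

We next consider *$d$-dependence classifiers* [16], in which each attribute has at most $d$ parents. Their worst-case exponent is

$$\alpha_d=\limsup_{n\to\infty}\ \max_{\mathcal G}\ \frac{\log_b\mathrm{size}(\mathcal G)}{n},$$

where $\mathcal G$ ranges over such structures with $n$ attributes.

**Theorem 5.2** *We have $\alpha_0=\alpha_1=1/2$ and $\alpha_2>0.51$. Moreover, with $o(1)$ referring to $d\to\infty$,*

$$1-\frac{2+o(1)}{d}\ \le\ \alpha_d\ \le\ 1-\frac1{d+2}.$$

Thus, bounding the number of parents always gives an exponential saving over enumeration. However, for every $\epsilon>0$, there are networks with only $O(n)$ parameters and no hidden variables whose FDDs need $b^{(1-\epsilon)n}$ nodes.

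## 6 Extending the Lower Bound

**Beyond free diagrams** One may ask whether Theorem 4.1 holds for DNNFs, which include disjunctions of ODDs. It does not. Let $\mathcal G_m$ have binary attributes $X_0,\ldots,X_m$ and $Y_0,\ldots,Y_m$, with edges $X_i\to X_0$, $Y_i\to Y_0$ and $X_i\to Y_i$ for $1\le i\le m$.

**Theorem 6.1** *Some classifier with structure $\mathcal G_m$ requires FDDs of size $(\sqrt8)^m/m^{O(1)}$. Every classifier with this structure is a disjunction of ODDs of total size $(5/2)^m m^{O(1)}$.*

The exponent for DNNFs must therefore be a different measure of the structure, which we leave open.

**Small holes** When $h=o(n)$, our bounds agree on the exponent $n-o(n)$, but not up to a polynomial factor. We do not know whether the error term $O(n/\log n)$ in Theorem 4.2 can be reduced.

## 7 Conclusion

We determined the worst-case exponent for representing ANB classifiers by decision diagrams, for each structure individually. It depends only on the largest pair of equally large attribute sets that share no family. The merging argument of Chan and Darwiche, applied across this one pair, already attains it, and neither a better order nor an adaptive one can improve it.

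## A Proofs

**Proof of Theorem 2.1** Fix $i$ and $\mathbf u$, and write $w_a=w_i(a,\mathbf u)$. Let

$$D_+=\sum_{a:\,w_a>0}(\exp(w_a)-1),\qquad D_-=\sum_{a:\,w_a\le0}(1-\exp(w_a)).$$

Let $q$ be the distribution with $q_a$ proportional to $D_-$ if $w_a>0$, and to $D_+$ otherwise. Then $\sum_a q_a(\exp(w_a)-1)=0$, so we may set $Pr(a\mid\mathbf u,\bar c)=q_a$ and $Pr(a\mid\mathbf u,c)=q_a\exp(w_a)$. Both $D_+$ and $D_-$ lie between $1-\exp(-1/4)$ and $b\exp(b)$, which bounds the entries from below. □

**Proof of Theorem 3.1** Let $(A,B)$ be a largest hole, and order the attributes with $A$ first and $B$ last. The depths less than $n-h$ contain fewer than $b^{n-h}$ nodes in total.

At depth $k\ge n-h$, fix one of the $b^{k-h}$ instantiations $\psi$ of the read attributes outside $A$. No family meets both $A$ and the unread attributes. The score therefore has the form $f_\psi(x)+g_\psi(y)$, where $x$ instantiates $A$ and $y$ instantiates the unread attributes. As $x$ varies, the sets $\{y:g_\psi(y)\ge\rho-f_\psi(x)\}$ are nested, so they give fewer than $b^{n-k}$ nonconstant classifiers. Each of these $h$ depths thus needs at most $b^{n-h}$ nodes.

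To build the ODD, sort the values of $g_\psi$ for every $k$ and $\psi$, and expand from the root, keeping one representative $x$ per node. A node is identified by $k$, $\psi$ and its number of positive completions, which is found by binary search. □

**Proof of Theorem 4.1** Let $K$ be a sufficiently large constant depending only on $b$, and set $\kappa=K^{40}$ and $k=\lceil K^{n/s}\rceil$. Then $\gamma\ge k^{20}$. If $k>n^{1/10}$, then $\gamma\ge bn$ and the bound is trivial. So assume $k\le n^{1/10}$.

Since $k\ge K^2$, both $k$ and $n$ are large, and we use this freely. Constants in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $b$, and not on $K$. Define

$$t=s+k^2+1,\quad r=\lfloor t/2\rfloor,\quad \mu=\frac{b-1}2,\quad \sigma=\frac{t}{100n},\quad \delta=\frac{\sigma}{4n^3b^t},\quad \eta=2^{-n/k}.$$

We have $n/\log k\le t\le 2n/3$, $\ 1/\sigma\le100\log k$, and $k^t\ge K^n$. Call an event *rare* if its probability is at most $b^{-2n}$. By the choice of $K$, an event of probability $2^{O(n)}k^{-\Omega(t)}$ is rare.

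We use the Littlewood–Offord inequality in the following form [5, 15]. If $\lambda_1,\ldots,\lambda_m$ are nonzero reals and $I_1,\ldots,I_m$ are independent 0/1 variables with mean $1/b$, then

$$\sup_z\ \mathbb P\Big[\sum_l\lambda_lI_l=z\Big]=O(m^{-1/2}).\tag{2}$$

*The network.* Choose $\theta$ uniformly from $[-t/20,t/20]$. Choose $U_i(a)$ for each attribute and value, and $V_{ij}(a,a')$ for each unordered pair of neighbors and pair of values, uniformly from $[0,1]$. All choices are independent. Put $v_i(a)=a-\mu+\sigma U_i(a)$ and

$$L(\mathbf e)=\theta+\sum_i v_i(e_i)+n^{-3}\sum_{\text{neighbors }\{i,j\}}V_{ij}(e_i,e_j).$$

Assign each pair of neighbors to a family containing it. Let $w_i$ be the sum of $\theta/n$, $v_i$, and the pair terms assigned to the family of $E_i$. Then $w_i$ differs from $e_i-\mu$ by at most $1/4$. By Theorem 2.1, $L$ is the score of a network with structure $\mathcal G$ and uniform prior. We take $\rho=0$.

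A *cluster* is a set of instances that agree outside some set of at most $t$ attributes, and whose scores lie in an interval of length $2\delta$. The use of Equation 2 in the next lemma, to limit the 0/1 vectors in a span, follows an idea of Odlyzko [14].

**Lemma A.1** *Outside a rare event, every cluster has at most $n^{2k}$ instances.*

*Proof.* Fix a set $W$ of exactly $t$ attributes and values for the others. There are at most $(2b)^n$ choices. Condition on everything except the $U_i(a)$ with $i\in W$. Encode an instantiation $y$ of $W$ by the 0/1 vector $\chi(y)$ whose entry $(i,a)$ is 1 iff $y_i=a$. Its score is $\sigma\langle U,\chi(y)\rangle$ plus a fixed function of $y$.

Suppose that $\chi(y^0),\ldots,\chi(y^m)$ are linearly independent. The integer matrix with rows $\chi(y^l)-\chi(y^0)$, $1\le l\le m$, has an $m\times m$ minor of absolute value at least 1. The $m$ score differences therefore have joint density at most $\sigma^{-m}$. Hence, these instantiations form a cluster with probability at most

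$$(4\delta/\sigma)^m=(b^tn^3)^{-m}.\tag{3}$$

We exclude two kinds of clusters. The first consists of $r+1$ independent vectors. By Equation 3, one exists with probability at most $b^tn^{-3r}$.

The second consists of independent $\chi(y^0),\ldots,\chi(y^m)$, with $k\le m<r$, such that $\chi(y)=\sum_l\lambda_l\chi(y^l)$ for some instantiation $y$, with all $\lambda_l\ne0$. To count these tuples, choose $m+1$ attributes on which the vectors remain independent, and the values of $y^0,\ldots,y^m,y$ on them. These choices determine $\lambda$. Each of the at least $t/2$ other attributes $i$ must satisfy

$$\sum_{l:\ y^l_i=0}\lambda_l\in\{0,1\}.$$

By Equation 2, at most a fraction $O(k^{-1/2})\le k^{-1/4}$ of the choices of $(y_i^0,\ldots,y_i^m)$ do so. There are thus at most $(bt)^{m+1}b^{t(m+1)}k^{-t/8}$ tuples. By Equation 3, one of them is a cluster with probability at most $b^tk^{-t/8}$.

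Summing over $m$ and the $(2b)^n$ initial choices gives a rare event. Outside it, take any cluster and choose a basis among its vectors. The basis has at most $r$ elements, and each vector of the cluster is a combination of at most $k$ of them. A space of dimension at most $k$ contains at most $2^k$ vectors with 0/1 entries. The cluster therefore has at most $(2n)^k\le n^{2k}$ members. □

The next lemma compares the density of scores near zero at a very fine scale with the density at a constant scale. It combines classical Fourier smoothing with high moments, which make the failure probability small enough for a union bound. Let $\omega=2b+6$.

**Lemma A.2** *Let $R$ be a set of $r$ attributes, and let $Q$ be any fixed real function of its instantiations $y$. With $y$ uniform, define*

$$X(y)=Q(y)+\sigma\sum_{i\in R}U_i(y_i),\qquad D_w=\mathbb E_y\Big[\frac1w\max\Big\{0,\,1-\frac{|X(y)|}w\Big\}\Big].$$

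*Then $|D_\eta-D_\omega|=O(n^{-3/5})$, except with probability at most $6^nk^{-r/4}$.*

*Proof.* Let $\Phi(\xi)=\mathbb E_y\exp(\mathrm i\xi X(y))$ and $g(\xi)=(\sin(\xi/2)/(\xi/2))^2$. We have $0\le g\le1$, $\ 1-g(\xi)\le\xi^2/12$, and $\int g=2\pi$. Fourier inversion gives $2\pi D_w=\int g(w\xi)\Phi(\xi)\,d\xi$. It thus suffices to bound $\int G|\Phi|$, where $G(\xi)=|g(\eta\xi)-g(\omega\xi)|$. Since $G(\xi)=O(\xi^2)$, the range $|\xi|\le n^{-1/5}$ contributes $O(n^{-3/5})$.

For other $\xi$, expand $|\Phi(\xi)|^{2m}$ as an average over independent $y^1,\ldots,y^{2m}$. In the exponent, $U_i(0)$ has coefficient $\mathrm i\xi\sigma N_i$, where $N_i$ is the number of zeros among $y_i^1,\ldots,y_i^m$ minus the number among $y_i^{m+1},\ldots,y_i^{2m}$. Averaging over $U_i(0)$ gives a factor of modulus at most $\min\{1,2/(\sigma|\xi N_i|)\}$. All other factors have modulus at most 1.

The $N_i$ are independent, satisfy $|N_i|\le m$, and take each value with probability $O(m^{-1/2})$ by Equation 2. Hence

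$$\big(\mathbb E_U|\Phi(\xi)|^{2m}\big)^{1/r}\le O(m^{-1/2})\Big(1+\frac{4(1+\log m)}{\sigma|\xi|}\Big)=O\Big(\frac{m^{-1/3}}{\sigma\min\{1,|\xi|\}}\Big).$$

Take $m=\lceil n^{9/10}\rceil$ on the range $n^{-1/5}<|\xi|\le1$, and $m=k$ on the range $|\xi|>1$. In both cases the right side is $O(k^{-1/3}\log k)\le k^{-1/4}$.

Let $M$ be the integral of $G$ over one of these ranges. By Jensen's and Markov's inequalities, that range contributes more than $1/n$ with probability at most $(nM)^{2m}k^{-r/4}$. On the first range, $M\le2$, so $(nM)^{2m}\le2^n$. On the second, $M\le4\pi/\eta$, so $(nM)^{2m}\le(4\pi n)^{2k}4^n\le5^n$. □

A *prefix* is an instantiation $x$ of a set $S$ of $n-t$ attributes. We write $T$ for the remaining attributes. The prefix is *central* if $|\sum_{i\in S}(x_i-\mu)|\le t/20$. For prefixes $x,x'$ on the same set $S$, let $\Gamma(x,x')$ be the set of attributes in $T$ that have a neighbor on which $x$ and $x'$ differ.

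**Lemma A.3** *Outside a rare event, the following holds for every $S$ and all prefixes $x,x'$ on $S$. If $x$ is central and $|\Gamma(x,x')|>k^2$, then $F(x,\cdot)\ne F(x',\cdot)$.*

*Proof.* For an instantiation $y$ of $T$, we have

$$\Delta(y):=L(x',y)-L(x,y)=\Delta_0+\sum_{j\in\Gamma(x,x')}\Delta_j(y_j).$$

Here $\Delta_0$ does not depend on $y$, and $\Delta_j(a)=n^{-3}\sum_i\big(V_{ij}(x'_i,a)-V_{ij}(x_i,a)\big)$, summed over the neighbors $i\in S$ of $j$. Note that $\Delta$ involves no $U_j(a)$ with $j\in T$.

Call $j\in\Gamma(x,x')$ *visible* if $|\Delta_j(1)-\Delta_j(0)|\ge4\eta$. These differences are independent, and each has density at most $n^3$. If $|\Gamma(x,x')|>k^2$, the probability that no $j$ is visible is at most $(8n^3\eta)^{k^2}\le2^{-nk/2}$. We exclude this event for each of the at most $(2b^2)^n$ pairs of prefixes.

For each $j\in T$, let $R$ be the first $r$ attributes of $T\setminus\{j\}$, and let $P$ be the others. Fix an instantiation $z$ of $P$, and condition on everything except the $U_i(a)$ with $i\in R$. This fixes $\Delta$. Suppose that $j$ is visible. Extend each instantiation $y$ of $R$ to an instantiation $\hat y$ of $T$, using $z$ and the least value of $E_j$ in $\{0,1\}$ for which $|\Delta(\hat y)|\ge2\eta$. Then

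$$X(y)=L(x,\hat y)+\eta\,\mathrm{sign}\,\Delta(\hat y)$$

has the form required by Lemma A.2. We exclude the failure of that lemma for each of the at most $n(2b^2)^n$ choices of $(x,x',j,z)$. The union of all excluded events is rare.

Now fix weights outside this event, prefixes as in the statement, and a visible $j$. We choose $z$ so that $D_\omega$ is large. For uniform $y$, the sum $\sum_{i\in R}v_i(y_i)$ has mean in $[0,t/100]$ and variance $O(n)$. By Chebyshev's inequality and the pigeonhole principle, there is a number $p$ with $|p|\le t/50$ such that this sum lies within $1/2$ of $p$ for a fraction $\Omega(n^{-1/2})$ of all $y$. Consider

$$q(z)=\theta+\sum_{i\in S}v_i(x_i)+p+\sum_{i\in P}v_i(z_i).$$

Since $x$ is central, $q(z)$ differs from $\sum_{i\in P}(z_i-\mu)$ by at most $t/20+t/20+t/50+t/100=0.13t$. Moreover, $\mu|P|\ge t/4-1/2$. Hence, $q$ is negative when all $z_i=0$, and positive when all $z_i=b-1$. Increasing one $z_i$ by 1 changes $q$ by at most 2, so some $z$ has $|q(z)|\le1$.

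For this $z$, a fraction $\Omega(n^{-1/2})$ of all $y$ satisfy

$$|X(y)|\le 1+\tfrac12+b+\tfrac1n+\eta\le\omega/2,$$

where $b$ bounds $|v_j|$ and $1/n$ bounds the pair terms. Thus $D_\omega=\Omega(n^{-1/2})$, and Lemma A.2 gives $D_\eta>0$. Some $y$ therefore has $|X(y)|<\eta$.

If $\Delta(\hat y)\ge2\eta$, then $-2\eta<L(x,\hat y)<0$, and so $L(x',\hat y)>0$. If $\Delta(\hat y)\le-2\eta$, then $0<L(x,\hat y)<2\eta$, and so $L(x',\hat y)<0$. In both cases the classifiers differ. □

*Fixing the weights.* Let $Z=\{\mathbf e:0\le L(\mathbf e)<\delta\}$. By Chebyshev's inequality, at least half of all instances have $|\sum_i(e_i-\mu)|\le t/100$. Such an instance has $|L(\mathbf e)-\theta|\le t/50+1$, so it belongs to $Z$ with probability $10\delta/t$ over $\theta$. Hence

$$\mathbb E|Z|\ge5\delta b^n/n\ge2b^{n-t}/n^5.$$

The event that some instance has $|L(\mathbf e)|\le b^{-3n}$ is also rare, by the randomness of $\theta$. This event and those of Lemmas A.1 and A.3 contribute at most $3b^{-n}$ to $\mathbb E|Z|$. We can therefore fix weights that avoid all three and satisfy $|Z|\ge b^{n-t}/n^5$.

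The CPT entries are bounded below. Rounding them to $O(n)$ bits, while keeping them normalized, thus changes every score by less than $b^{-3n}$ and leaves $F$ unchanged.

*Counting paths.* Take any FDD for $F$. We first make it complete in the standard way [21]. For each node, consider the set of attributes tested before it on at least one path; for a sink, take all attributes. Insert redundant tests on the edges so that every path to a node tests exactly this set. This multiplies the size by at most $bn+1$.

There are now exactly $b^{n-t}$ paths of length $n-t$ from the root, one for each sequence of values. Each defines a prefix, and each instance extends exactly one of these prefixes. Call such a prefix *good* if it is central and extends to an instance in $Z$.

The extensions in $Z$ of one prefix form a cluster. By Lemma A.1, at least $b^{n-t}/n^{2k+5}$ of the prefixes have such an extension. By Hoeffding's inequality, the fraction of value sequences that are not central is at most $2\exp(-\Omega(n/\log^2n))\le n^{-2k-5}/2$. There are therefore at least $b^{n-t}/n^{2k+6}$ good prefixes.

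*Counting paths to one node.* Consider the good prefixes that reach a given node. They instantiate the same set $S$ and induce the same classifier on $T$. Fix one of them, $x^0$, and choose for each of them, $x$, a completion $y^x$ with $(x,y^x)\in Z$. The *type* of $x$ is the set $\Gamma=\Gamma(x^0,x)$ together with the values of $y^x$ on $\Gamma$. By Lemma A.3, $|\Gamma|\le k^2$, so there are at most $(bn+1)^{k^2}$ types.

Fix a type, and let $A$ be the set of attributes in $S$ with no neighbor in $T\setminus\Gamma$. Since $|T\setminus\Gamma|\ge s+1>h$, the definition of $h$ gives $|A|\le h\le t$. All prefixes of this type agree with $x^0$ outside $A$.

For two such prefixes $x,x'$, the difference $L(x',y)-L(x,y)$ depends only on the values of $y$ on $\Gamma$. It therefore has the same value $\Delta$ at $y^x$ and at $y^{x'}$. Since $x$ and $x'$ induce the same classifier, $L(x',y^x)\ge0$ and $L(x,y^{x'})\ge0$. Hence

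$$\Delta=L(x',y^x)-L(x,y^x)>-\delta,\qquad \Delta=L(x',y^{x'})-L(x,y^{x'})<\delta.$$

With $x$ fixed and $x'$ ranging over the type, the instances $(x',y^x)$ thus form a cluster. By Lemma A.1, the type contains at most $n^{2k}$ prefixes.

Combining these counts, the size of the original FDD is at least

$$\frac{b^{\,n-s-k^2-1}}{(bn+1)^{k^2+1}\,n^{4k+6}}\ \ge\ \frac{b^{n-s}}{n^{3k^2}}\ \ge\ \frac{b^{n-s}}{n^\gamma}.\qquad\square$$

**Proof of Theorem 4.2** Theorem 3.1 gives the upper bounds. If $h=\Omega(n)$, take $s=h$ in Theorem 4.1, so that $\gamma=O(1)$. In general, for large $n$, take $s=\max\{h,\lceil2n\log\kappa/\log n\rceil\}$, so that $\gamma\le\sqrt n$. □

**Proof of Theorem 5.1** Part 1 is immediate from Theorem 4.2.

For part 2, bounded treewidth implies pathwidth $w=O(\log n)$ [10]. The attributes can then be ordered so that each initial segment has at most $w$ members with a later neighbor [9]. Let $B$ be the last $\lfloor(n-w)/2\rfloor$ attributes. At least $|B|$ earlier attributes have no neighbor in $B$, so $h=n/2-O(\log n)$.

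For part 3, no group meets both sides of a hole, so one side meets at most $\lfloor y/2\rfloor$ groups. Taking whole groups attains this bound. Hence $h=x\lfloor y/2\rfloor\ge n/3$. □

**Proof of Theorem 5.2** By Theorem 4.2, it suffices to bound $h$. For $d\le1$, the moral graph is a forest and Theorem 5.1 applies.

For any $d$, let $A$ be the last $\lfloor n/(d+2)\rfloor$ attributes in a topological order. Every family that meets $A$ is the family of a member of $A$. Thus, $A$ has at most $d|A|$ neighbors outside itself, and $h\ge|A|$. This proves the upper bound on $\alpha_d$.

For the lower bounds, we use two facts about a $D$-regular graph on $N$ vertices. Let $\lambda$ be the largest absolute value of its eigenvalues other than the first. For fixed $D\ge3$ and large $N$ with $DN$ even, there are such graphs with $\lambda\le2\sqrt{D-1}+o(1)$ [6]. Also, by the expander mixing lemma [11], the number of adjacent pairs in $A\times B$ differs from $D|A||B|/N$ by at most

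$$\lambda\sqrt{|A||B|(1-|A|/N)(1-|B|/N)}.$$

For $d=2$, take $D=3$, $N=n+1$ and $\lambda\le2.83$. This graph is connected. Order its vertices by decreasing distance from one vertex, delete that vertex, and direct all edges forward. Every remaining vertex had a neighbor later in the order, so it has at most two parents. The mixing lemma gives $h\le\lambda N/(3+\lambda)<0.486N$, and hence $\alpha_2>0.51$.

For large $d$, fix $0<\zeta<1/4$. Constants below depend only on $\zeta$, and $n$ is large in terms of $d$. Let $D$ be the largest even integer at most $(1-\zeta)d$, and let $m=\lceil\zeta n/d\rceil$. Divide the attributes into consecutive layers $P,Q,R$, with $|Q|=\lceil n/d^{0.9}\rceil$ and $|R|=\lceil2n/D\rceil$.

Take an auxiliary $D$-regular graph on $R$ with $\lambda\le2\sqrt D$. It has at least $n$ edges. Assign a distinct edge to each attribute in $P\cup Q$, and make that attribute a parent of both endpoints. Give each attribute in $R$ a further $\lfloor\zeta d\rfloor$ parents from $Q$, and each attribute in $Q$ its $d$ parents from $P$. These are sampled uniformly and independently, with repetitions discarded. Every attribute has at most $d$ parents. With positive probability, the following all hold.

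1. *Any $m$ attributes in $P\cup Q$ have at least $\zeta n/(2d^{1.5})$ children in $R$.* Their set $J$ of children in $R$ spans at least $m$ auxiliary edges, so $2m\le D|J|^2/|R|+\lambda|J|$. One of the two terms is at least $m$, and either case gives the bound.

2. *Every $J\subseteq R$ of at least this size has a parent in every $m$-element subset of $Q$.* A given pair of sets fails with probability at most $\exp(-\lfloor\zeta d\rfloor|J|m/|Q|)=\exp(-\Omega(n/d^{0.6}))$. There are at most $2^{|Q|+|R|}=\exp(O(n/d^{0.9}))$ pairs.

3. *Any two disjoint $m$-element subsets of $P$ meet a common family.* Each attribute in $Q$ has parents in both with probability $\Omega(1)$, so a given pair fails with probability $\exp(-\Omega(n/d^{0.9}))$. There are at most $\binom nm^2=\exp(O(n\log d/d))$ pairs.

Suppose that $(A,B)$ is a hole with $|A|\ge|R|+2m$. Each side has at least $2m$ attributes in $P\cup Q$. By property 3, one side, say $A$, has fewer than $m$ in $P$, and hence at least $m$ in $Q$. By properties 1 and 2, some child of a member of $B$ has a parent in $A$, a contradiction.

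Therefore $h<|R|+2m$, and $\alpha_d\ge1-2/D-2\zeta/d$ for all large $d$. Since $\zeta$ can be arbitrarily small, the theorem follows. □

**Proof of Theorem 6.1** The moral graph consists of a clique on the $X_i$, a clique on the $Y_i$, and the edges $X_iY_i$ for $i\ge1$. The sides of a hole lie in different cliques and share no index except 0. Hence $h=\lfloor m/2\rfloor+1$, and Theorem 4.2 gives the lower bound.

For the upper bound, write $x=(x_1,\ldots,x_m)$ and $y=(y_1,\ldots,y_m)$. After exchanging the values of some $Y_i$, the score has the form

$$L=f(x_0,x)+g(y_0,y)+\sum_{i=1}^m\lambda_ix_iy_i,\qquad\lambda_i\ge0.$$

For $z\in\{0,1\}^m$, obtain $L_z$ by replacing each $x_iy_i$ with $z_i(x_i+y_i-1)$, one of McCormick's lower bounds [12]. Then $L_z\le L$, with equality whenever $z_i\in\{x_i,y_i\}$ for all $i$.

If $x$ and $y$ have Hamming distance $j$, call such a $z$ a *midpoint* when its distances from $x$ and $y$ are $\lfloor j/2\rfloor$ and $\lceil j/2\rceil$. Each pair has at least $2^j/(m+1)$ midpoints. By random sampling and a union bound over at most $4^m$ pairs, some set $M_j$ of at most $2m(m+1)2^{m-j}$ vectors contains a midpoint of every pair at distance $j$.

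For each $j$ and $z\in M_j$, build an ODD that accepts iff $x$ and $y$ are at these two distances from $z$ and $L_z\ge\rho$. The disjunction of these ODDs is the classifier.

Read all the $X_i$ first. The distance conditions admit at most $N_j=2m\binom m{\lfloor j/2\rfloor}$ instantiations of either clique, so each level in the first half needs at most $N_j$ nodes. In the second half, fix the values of the $Y_i$ already read. Since $L_z$ is a function of the $X_i$ plus a function of the $Y_i$, the accepted completions form nested subsets of the admissible ones. Summing over the fixed values, these levels also need at most $N_j$ nodes. The total size is therefore

$$m^{O(1)}\sum_{j=0}^m2^{m-j}\binom m{\lfloor j/2\rfloor}\le m^{O(1)}\,2^m\sum_{i=0}^m\binom mi4^{-i}=m^{O(1)}(5/2)^m.\qquad\square$$
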